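# How weak can a module be? Sharp signal thresholds for module discovery in bidimensionally linked matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Module discovery asks which row and column groups of a linked data matrix share low-rank variation. The guarantee available for GL-BIDIFAC+ requires every module to have strength of order $\sqrt N$, where $N$ is the group size. We determine how far this can be lowered when some factors exceed the spectral threshold and the others are weak. We assume standard Gaussian noise, a fixed number of groups of comparable size, and a fixed rank-additive configuration whose strong and weak factors are orthogonal overall. If within-group correlations make the weak factors reachable from the strong ones, the threshold for recovering all submatrix ranks, among estimators that guard against overstating them, is $N^{1/2-1/(2L)}$. Here $L$ is an explicit integer, and every $L\ge3$ occurs. Above this threshold, a polynomial-time algorithm recovers every module's support and rank. For reachable weak factors of total rank $r$, the worst-case threshold among all estimators is $N^{1/2-1/(8r)}$. It occurs in a $2\times3$ design, for which we also find the exact limiting minimax testing error when the strong factor is much larger than $\sqrt N$. The lower bounds follow from a Gaussian limit experiment obtained by block Lanczos reduction.

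*Keywords*: linked matrix factorization; minimax lower bound; limit experiment; Krylov subspace; spiked random matrices.

## 1 Introduction

Genomic consortia measure several molecular platforms on several cohorts, which produces a grid of matrices linked by rows and by columns. Building on JIVE (Lock et al., 2013), BIDIFAC+ represents such data as a sum of low-rank *modules*, each supported on a subset of platforms and a subset of cohorts (Lock et al., 2022). The supports and ranks of the modules describe what is shared with what.

Park and MacDonald (2026) identify these supports and ranks under a rank-additivity condition, and estimate them by the group-regularized factorization GL-BIDIFAC+. Their Proposition 4 gives support recovery for one update from a good initial value. With groups of size about $N$, its range of tuning parameters is empty unless every active loading block, multiplied by its score vector, has norm at least of order $\sqrt N$. Their choice of latent dimension works at the same scale, since it counts singular values above the noise edge.

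For a single matrix this scale is unavoidable, but linked matrices contain more information. Two score vectors can be orthogonal overall and still be correlated within a cohort. The restriction of a strong score vector to that cohort is then a probe for the weak one. Multiplying the data by the probe gives a new vector, slightly correlated with a weak loading, which can be split by groups and used again. For weak factors of strength $\theta$, each multiplication costs a factor $\varepsilon=\theta/\sqrt N$. This suggests that a feature requiring $L$ multiplications becomes visible when $\varepsilon^L\gg N^{-1/2}$.

We prove that this calculation gives the correct threshold in the Gaussian model of Assumption 1, where the factors are fixed up to rotation and have two scales. We address three questions.

- **Q1.** How much signal does a given configuration need? If its weak factors are reachable, the threshold for estimators that guard against overstating ranks is $N^{1/2-1/(2L)}$, with $L$ computed from the factors. Otherwise no strength $o(\sqrt N)$ suffices for such estimators (Proposition 3).
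- **Q2.** Can the threshold be attained efficiently? One algorithm attains it for all reachable configurations, without knowing $L$ or enumerating supports (Propositions 2 and 3).
- **Q3.** What is the worst reachable case with $r$ weak factors? Its threshold is $N^{1/2-1/(8r)}$. The lower bound holds for all estimators, even with mutually orthogonal factors (Proposition 5).

Thus the exponent $1/2$ can be improved for each fixed $r$ under reachability, by exactly $1/(8r)$ in the worst case.

Section 2 gives the model and Section 3 reviews related work. The estimator is described in Section 4 and the matching bounds in Section 5. Section 6 constructs a least favorable design, and Section 7 discusses limitations. All proofs are in the supplementary materials.

**Notation.** The $m$ rows form $p$ groups and the $n$ columns form $q$ groups. The index $a$ runs over all $p+q$ groups. Group $a$ has size $N_a$ and coordinate projection $P_a$ on $\mathbb R^m\oplus\mathbb R^n$. We call $\mathbb R^m$ and $\mathbb R^n$ the two *sides*.

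In operator expressions, an $m\times n$ matrix $M$ stands for $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. Its rank and singular values always refer to the rectangular matrix.

A subspace is *graded* if every $P_a$ preserves it. A graded basis has each vector inside one group, and $\operatorname{gr}(\cdot)$ is the smallest graded subspace containing the given vectors. We write $\mathcal O=\prod_a O(N_a)$ for the within-group rotations, $\|\cdot\|$ for the Euclidean or operator norm, $\Phi$ for the standard normal distribution function, and $z_\eta=\Phi^{-1}(1-\eta)$.

## 2 Setup

We observe
$$
Y=RSR^\top+E,\qquad S=\lambda A+\theta W, \tag{1}
$$
where $R\in\mathcal O$ is unknown and $E$ has independent $\mathcal N(0,1)$ entries. We call $A=U_AV_A^\top$ the *anchor* and $W=U_WV_W^\top$ the *weak part*. They have $r_0\ge1$ and $r\ge1$ nonzero factor pairs, respectively. Put $U=[U_A,U_W]$ and $V=[V_A,V_W]$. Factor pairs that are active in the same row and column groups form a module.

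**Assumption 1.** The following hold as $N\to\infty$.

1. *Dimensions.* The numbers $p,q$ are fixed, and $N_a/N\to\nu_a\in(0,\infty)$.
2. *Fixed configuration.* The matrices $U,V$ are supported on a fixed number of leading coordinates of each group, and their entries there do not depend on $N$.
3. *Rank additivity.* In each group, the nonzero restrictions of the columns of $U$, or of $V$, are linearly independent.
4. *Overall orthogonality.* $U_A^\top U_W=0$ and $V_A^\top V_W=0$.
5. *Two scales.* $\lambda\sigma_{r_0}(A)\ge(1+\delta)(mn)^{1/4}$ for a fixed $\delta>0$, and $0<\varepsilon:=\theta/\sqrt N\to0$.

Because $R$ is arbitrary, item 2 only fixes the within-group Gram matrices of the factors.

For sets $\mathcal A$ of row groups and $\mathcal B$ of column groups, let $\rho_S(\mathcal A,\mathcal B)=\operatorname{rank}(S_{\mathcal{AB}})$. Keep the factor pairs that are active in both $\mathcal A$ and $\mathcal B$, and let $\widetilde U,\widetilde V$ be their restrictions to these groups, padded with zeros. Then
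$$
S_{\mathcal{AB}}=\widetilde U\Sigma\widetilde V^\top,\qquad \Sigma=\lambda(I-J)+\theta J, \tag{2}
$$
where the diagonal projection $J$ selects the weak factors. By item 3, $\widetilde U$ and $\widetilde V$ have full column rank. So $\rho_S(\mathcal A,\mathcal B)$ counts the retained factors, which is the condition in Proposition 1 of Park and MacDonald (2026). Under that condition, $\rho_S$ and the list of module supports and ranks determine each other.

Define
$$
\mathcal K_0=\operatorname{gr}(U_A,V_A),\qquad \mathcal K_{t+1}=\mathcal K_t+\operatorname{gr}(W\mathcal K_t),\qquad \mathcal S=\operatorname{gr}(U,V).
$$
*Layer* $t$ is the orthogonal complement of $\mathcal K_{t-1}$ in $\mathcal K_t$, with $\mathcal K_{-1}=\{0\}$.

**Definition 1.** The *depth* is $D=\inf\{t:\mathcal K_t=\mathcal S\}$. The configuration is *reachable* if $D<\infty$. In that case its *order* is $L=2D+1$ if, for some $(\mathcal A,\mathcal B)$, there are vectors $c,c'$ with
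$$
\widetilde Uc\perp\mathcal K_{D-1},\qquad \widetilde Vc'\perp\mathcal K_{D-1},\qquad c'^\top Jc\ne0. \tag{3}
$$
Otherwise its order is $L=2D$. For any integer $\ell\ge1$, put $\theta_\ell=N^{1/2-1/(2\ell)}$.

When (3) holds, a submatrix rank can be lowered by changing the signal inside the last layer alone.

**Proposition 1.** *Suppose Assumption 1 holds.*

1. *Every reachable configuration has $1\le D\le2r$ and $L\le4r$.*
2. *If $r=1$, reachability holds exactly when the weak loading or score has a nonzero inner product with an anchor factor within some group.*
3. *For $p=q=2$, every integer $L\ge3$ is the order of some configuration.*
4. *Suppose $r_0=1$, and number the factor pairs $0,\dots,r$, starting with the anchor. If their row supports are disjoint and only consecutive pairs share column groups, then reachability implies $L=4r$.*

By part 4, the module supports alone can force the largest order.

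## 3 Related methods

### 3.1 Shared structure in multi-view data

Kim and Jung (2026) test joint ranks when all spikes exceed the spectral threshold. Song et al. (2026) obtain minimax rates for estimating a subspace shared by two views, also with all strengths at least of order $\sqrt N$.

It is known that related views can share strength. Baharav et al. (2025), Li (2025), Du et al. (2026) and Yang et al. (2026) establish phase transitions for combining them. The closest to our setting is Yang et al. (2026), whose weak-recovery threshold depends on the spike strengths and their Gram matrix. These transitions occur where the spikes are constant multiples of the noise norm. We study spikes that are polynomially smaller, and the hypotheses we compare both contain the strong signal.

### 3.2 Moment matching and Lanczos reduction

The first unmatched moment determines the rate in finite mixtures (Heinrich and Kahn, 2018) and in multi-reference alignment (Bandeira et al., 2020). Our bounds follow this principle, with moments indexed by paths through the groups. The depth $D$ is a version of the controllability index from linear systems theory.

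Our proofs also use three established techniques: band reduction of spiked Gaussian matrices (Bloemendal and Virág, 2016), Gaussian conditioning on adaptive matrix–vector products (Simchowitz et al., 2018), and the second-moment method (Perry et al., 2018). The last of these cannot be applied directly, because the anchor probes can distinguish both hypotheses from pure noise. We first extract a finite-dimensional statistic, and then show that what remains is uninformative.

## 4 Proposed method

### 4.1 Overview

The estimator builds a small graded space of probes and reads the ranks from the data compressed to that space. It uses Gaussian data splitting (see Leiner et al., 2025) to keep the steps independent, and Gaussian sketches (Halko et al., 2011) to limit the number of probes.

Given $s_0,\dots,s_k>0$ with $\sum_t s_t^{-2}=1$, choose an orthogonal matrix $(o_{tj})$ with $o_{t0}=1/s_t$. Draw independent standard Gaussian matrices $Z_1,\dots,Z_k$, and set
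$$
Y^{(t)}=Y+s_t\sum_{j\ge1}o_{tj}Z_j.
$$
These copies are independent. Each has the same mean as $Y$, and $Y^{(t)}$ has noise level $s_t$.

**Algorithm 1.** The inputs are $Y$, a rank bound $d$, the margin $\delta$ and a level $\eta\in(0,1)$.

*Initialization*

1. Form $Y^{(0)},\dots,Y^{(2d+1)}$ with $s_0=1+\delta/2$ and $s_1=\dots=s_{2d+1}=s$.
2. Let $\widehat{\mathcal K}_0$ be the graded span of the top $d$ left and right singular vectors of $Y^{(0)}$.

*Estimation*

3. For $t=1,\dots,2d$, take an orthonormal basis $Q$ of $\widehat{\mathcal K}_{t-1}$ and a fresh standard Gaussian matrix $\Omega_t$ with $2d$ columns. Set $\widehat{\mathcal K}_t=\widehat{\mathcal K}_{t-1}+\operatorname{gr}(Y^{(t)}Q\Omega_t)$.
4. Compress $Y^{(2d+1)}/s$ to a graded orthonormal basis of $\widehat{\mathcal K}_{2d}$. Define $\widehat\rho(\mathcal A,\mathcal B)$ as the number of singular values of its $(\mathcal A,\mathcal B)$ submatrix that exceed
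$$
\tau=\sqrt5\,d(\sqrt p+\sqrt q)+\sqrt{2\log(1/\eta)}.
$$

*Module separation*

5. Apply the procedure of Section 4.2, evaluating $\widehat\rho$ only where it is needed.

### 4.2 Module separation

Put
$$
g(\mathcal A,\mathcal B)=\widehat\rho([p],[q])-\widehat\rho(\mathcal A^c,[q])-\widehat\rho([p],\mathcal B^c)+\widehat\rho(\mathcal A^c,\mathcal B^c),
$$
where empty submatrices have rank zero. If $\widehat\rho=\rho_S$, inclusion–exclusion shows that $g$ is the total rank of the modules supported inside $\mathcal A\times\mathcal B$. This identity appears in the identifiability proof of Park and MacDonald (2026). We invert it adaptively, as Chakrabarty and Huang (2015) do for coverage functions.

Let $g_{\rm res}(\mathcal A,\mathcal B)$ equal $g(\mathcal A,\mathcal B)$ minus the ranks of the modules already reported inside $\mathcal A\times\mathcal B$. Start from $([p],[q])$ and visit each group once, deleting it if $g_{\rm res}$ stays positive. Report the resulting support, with rank $g_{\rm res}$. Repeat while $g_{\rm res}([p],[q])>0$, at most $d$ times.

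We call a possibly randomized estimator $\widehat\rho$ *$\eta$-conservative* if, for every mean matrix $S\in\mathbb R^{m\times n}$, it satisfies $\widehat\rho\le\rho_S$ at all $(\mathcal A,\mathcal B)$ simultaneously with probability at least $1-\eta$.

**Proposition 2.** *Algorithm 1 is $\eta$-conservative. It evaluates $\widehat\rho$ at $O(d(p+q))$ pairs and runs in time polynomial in $m,n,d$. If $S$ is rank-additive with rank at most $d$ and $\widehat\rho=\rho_S$, it returns every module's support and rank.*

## 5 Theoretical analysis

**Proposition 3 (Threshold for each configuration).** *Suppose Assumption 1 holds, and fix $\eta\in(0,1)$ and $d\ge r_0+r$.*

1. *If $D<\infty$ and $\theta/\theta_L\to\infty$, then Algorithm 1 satisfies*
$$
\liminf_N\ \inf_{R\in\mathcal O}\mathbb P(\widehat\rho=\rho_S)\ge1-\eta .
$$
2. *If $D<\infty$ and $\theta/\theta_L\to h\in[0,\infty)$, then every $\eta$-conservative estimator satisfies*
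$$
\limsup_N\ \inf_{R\in\mathcal O}\mathbb P(\widehat\rho=\rho_S)\le\Phi(\kappa h^L-z_\eta),
$$
*where $\kappa<\infty$ depends only on the configuration and the $\nu_a$. For $h=0$, the bound is $\eta$.*
3. *If $D=\infty$, the left side in part 2 is at most $\eta$ for every $\eta$-conservative estimator and every $\theta=o(\sqrt N)$.*

Letting $\eta\to0$ slowly in part 1 gives recovery with probability tending to one. No incoherence among the weak factors is required. Parts 2 and 3 remain true if the anchor is revealed exactly, so a stronger anchor cannot improve the exponent.

The main step in the lower bound is to identify all the information that the data contain about a weak signal. For a sequence of groups $w=(a_1,\dots,a_{\ell-1})$, define the *anchored moment of order $\ell$* by
$$
\mathsf m_w(M)=Q_0^\top MP_{a_1}M\cdots P_{a_{\ell-1}}MQ_0,
$$
where $Q_0$ is a graded orthonormal basis of $\mathcal K_0$. Let $\mathcal O_0\subset\mathcal O$ be the subgroup that fixes $\mathcal K_0$ pointwise. Write $\mathbb P_M$ for the law of $\theta RMR^\top+E$ when $R$ is uniform on $\mathcal O_0$.

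**Proposition 4 (Limit experiment).** *Suppose Assumptions 1.1 and 1.2 hold, and let $L\ge1$ be any integer. Let $M_N\to M$ and $M_N'\to M'$ be supported on a fixed number of leading coordinates of each group. Assume that $M_N$ and $M'_N$ have the same anchored moments of every order below $L$, and that $\theta/\theta_L\to h\in[0,\infty)$. Put*
$$
\kappa^2=\frac12\sum_{w=(a_1,\dots,a_{L-1})}\frac{\|\mathsf m_w(M)-\mathsf m_w(M')\|_F^2}{\nu_{a_1}\cdots\nu_{a_{L-1}}}. \tag{4}
$$
*For testing $\mathbb P_{M'_N}$ against $\mathbb P_{M_N}$, the best power at level $\eta$ converges to $\Phi(\kappa h^L-z_\eta)$. The smallest sum of error probabilities converges to $2\Phi(-\kappa h^L/2)$.*

## 6 A least favorable design

The competing signal used for Proposition 3.2 need not be rank-additive. We now construct two signals that both satisfy Assumption 1, so that the lower bound applies to every estimator.

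Write $e_0,e_1,\dots$ for the coordinate vectors of any group. Across two groups, define
$$
b_0=(e_0,e_0),\qquad b_k=(e_k+e_{k-1},\ e_k-e_{k-1})\quad(k\ge1). \tag{5}
$$
These vectors are mutually orthogonal, and their restrictions to either group are linearly independent.

Take $p=2$ and $q=3$, with all groups of size $N$. Set
$$
u_0=(e_0,0),\qquad u_k=(0,e_k)\ \ (1\le k\le r),\qquad v_k=(b_k,0)\ \ (0\le k<r).
$$
Let $A=u_0v_0^\top$ and $W=\sum_{k=1}^r u_kv_k^\top$, and consider
$$
H_0:\ v_r=(b_r,0)\qquad\text{versus}\qquad H_1:\ v_r=(b_r,e_0).
$$
The question is whether the last weak factor extends to the third cohort. Under both hypotheses, the loadings are mutually orthogonal and so are the scores. Let
$$
\mathcal R_N=\inf_{\text{tests}}\Big\{\sup_{R\in\mathcal O}\mathbb P_{H_0}(\text{reject})+\sup_{R\in\mathcal O}\mathbb P_{H_1}(\text{accept})\Big\}.
$$

**Proposition 5 (Worst-case threshold).** *Fix $r\ge1$.*

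1. *Under Assumption 1, suppose $\theta\gg N^{1/2-1/(8r)}$. For every reachable configuration with at most $r$ weak factors, Algorithm 1 with fixed $d\ge r_0+r$ and $\eta$ returns all module supports and ranks with probability at least $1-\eta-o(1)$.*
2. *The two configurations above are reachable and have different module supports. If $\theta/N^{1/2-1/(8r)}\to h\in[0,\infty)$, then for every sequence $\lambda$,*
$$
\liminf_N\mathcal R_N\ge2\Phi\big(-2^{\,r-3/2}h^{4r}\big).
$$
3. *If also $\lambda/\sqrt N\to\infty$, then $\mathcal R_N$ converges to the bound in part 2.*

For one weak factor the worst-case threshold is $N^{3/8}$, and for two it is $N^{7/16}$. At strength $N^{1/2-\gamma}$, no method does asymptotically better than guessing on this design once $r>1/(8\gamma)$.

## 7 Discussion

In model (1), the signal needed to discover a module depends on how its factors are connected to stronger ones within groups. Overall orthogonality, which helps the group lasso, is compatible with every order $L\ge3$ and also with $D=\infty$. The last case occurs, for example, when strong and weak factors are orthogonal inside every group. Independently generated Gaussian factors have vanishing within-group correlations, so our upper bound does not cover them.

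Our target is the supports and ranks of the modules, and we do not claim to estimate the weak loadings. The results are asymptotic, with constants that depend on the configuration, and the algorithm uses Gaussian noise of known variance. We have not treated growing numbers of groups, or found the exact constant in Proposition 5 when $\lambda\asymp\sqrt N$.

# Supplementary materials

## A Technical proofs

### A.1 Proof of Proposition 1

*Part 1.* Assumption 1.3 gives $\mathcal K_0\ne\mathcal S$. The spaces $W\mathcal K_t$ increase inside the $2r$-dimensional range of the operator $W$. If $W\mathcal K_t=W\mathcal K_{t-1}$, then $\mathcal K_{t+1}=\mathcal K_t$ and the sequence stops growing. So for finite $D$, the dimension of $W\mathcal K_t$ increases at each $t=0,\dots,D-1$. This gives $D\le2r$.

If $D<2r$, then $L\le4r-1$. If $D=2r$, every increase is by exactly one. Each $W\mathcal K_t$ is the direct sum of its parts on the two sides, so layer $D$ lies on one side. The first two conditions in (3) then force $c=0$ or $c'=0$, and $L=4r$.

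*Part 2.* Write $W=uv^\top$. If all the stated inner products vanish, then $W\mathcal K_0=0$ and $D=\infty$. Otherwise $W\mathcal K_0$ contains $u$ or $v$. Then $W\mathcal K_1$ contains both, and $\mathcal K_2=\mathcal S$.

*Part 3.* Use (5) with $u_k=v_k=b_k$ for $0\le k\le r$, and take the pair $k=0$ as the anchor. By induction, for $t\le r$ the space $\mathcal K_t$ is spanned by $e_0,\dots,e_t$ in each of the four groups. Hence $D=r$. For $\mathcal A=\mathcal B=\{1\}$, choose $c_k=c_k'=(-1)^{r-k}$. Then $\widetilde Uc$ and $\widetilde Vc'$ equal $e_r$ in their respective groups, and $c'^\top Jc=r$. So $L=2r+1$.

Now replace $u_r$ by $(e_r,0)$. The spaces up to $\mathcal K_{r-1}$ are unchanged. Layer $r$ is spanned by $u_r$, and layer $r+1$ by $e_r$ in the two column groups. This last layer lies on one side, so $L=2r+2$.

*Part 4.* The operator $W$ maps $u_k$ to a multiple of $v_k$. It maps a restriction of $v_k$ into the span of those $u_l$ with $|l-k|\le1$. By induction, for $k\le r$,
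$$
\mathcal K_{2k-1}\subset\operatorname{gr}(u_0,\dots,u_k,v_0,\dots,v_{k-1}),\qquad
\mathcal K_{2k}\subset\operatorname{gr}(u_0,\dots,u_k,v_0,\dots,v_k).
$$
Assumption 1.3 gives $v_r\notin\mathcal K_{2r-1}$. Thus $D=2r$, and the proof of part 1 gives $L=4r$. $\diamond$

### A.2 Proof of Proposition 2

The final probe space has dimension at most $d+4d^2\le5d^2$ in each group, and it is independent of $Y^{(2d+1)}$. The compressed noise is therefore standard Gaussian.

A $k\times k'$ standard Gaussian matrix has norm above $\sqrt k+\sqrt{k'}+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). So with probability at least $1-\eta$, the compressed noise and all its submatrices have norm at most $\tau$. On this event Weyl's inequality gives $\widehat\rho\le\rho_S$. It also gives equality at $(\mathcal A,\mathcal B)$ whenever the $\rho_S(\mathcal A,\mathcal B)$th singular value of the compressed $S_{\mathcal{AB}}$ exceeds $2s\tau$.

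Suppose $\widehat\rho=\rho_S$ and all earlier reports are correct. Then $g_{\rm res}$ is the total rank of the unreported modules inside its argument, so it is monotone. One pass of deletions ends at a minimal pair on which it is positive. That pair is the support of an unreported module, and $g_{\rm res}$ there is its rank.

There are at most $d$ passes, each with $O(p+q)$ evaluations. All other steps are matrix products and decompositions of polynomial size. $\diamond$

### A.3 Proof of Proposition 3.1

The law of the output does not depend on $R$, so take $R=I$. By passing to subsequences, assume that $\lambda/\sqrt N$ converges in $(0,\infty]$. Let $F$ project onto $\mathcal S$, and let $\Pi_A$ project onto the range of the operator $A$. Assumption 1.4 gives $W\Pi_A=0$.

**Step 1: the probes reach each layer.** We claim that for $t\le D$ and each fixed $f\in\mathcal K_t$, there is $y\in\widehat{\mathcal K}_t$, depending only on the randomness used through step $t$, with
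$$
\|y\|=O_P(1),\qquad Fy=\varepsilon^tf+O_P(N^{-1/2}). \tag{6}
$$
The set of $f$ with this property is a graded subspace, because $F$ commutes with every $P_a$. For $t=0$, the claim follows from the map $\Gamma$ of Lemma 1.

Suppose $y$ satisfies (6) for $f\in\mathcal K_{t-1}$. The vector $\varepsilon y$ works for $f$ at step $t$, so it remains to treat $Wf$. Put $y'=y-\Gamma\Pi_Ay$. By Lemma 1,
$$
\|y'\|=O_P(1),\qquad Ay'=0,\qquad Wy'=\varepsilon^{t-1}Wf+O_P(N^{-1/2}).
$$

Let $Q$ be the basis used at step $t$, and let $C$ be an orthonormal basis of $(\ker SQ)^\perp$. Then $C$ has at most $2d$ columns. Given the past, $C^\top\Omega_t$ is standard Gaussian, has full row rank, and has a pseudoinverse of norm $O_P(1)$. Hence
$$
x=Q\Omega_t(C^\top\Omega_t)^+C^\top Q^\top y'
$$
satisfies $Sx=Sy'$ and $\|x\|=O_P(1)$.

The vector $z=N^{-1/2}Y^{(t)}x$ lies in $\widehat{\mathcal K}_t$, and its signal part is $\varepsilon Wy'$. Since $x$ is independent of $Y^{(t)}$, its noise part has norm $O_P(1)$ and projection $O_P(N^{-1/2})$ onto $\mathcal S$. This proves (6) for $Wf$. The algorithm takes enough steps because $D\le2r\le2d$.

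**Step 2: reduction to a deterministic matrix.** Let $\Delta$ multiply layer $t$ by $\varepsilon^t$. Apply (6) to a graded orthonormal basis of each layer. This gives a linear map $T:\mathcal S\to\widehat{\mathcal K}_{2d}$ that preserves groups and satisfies
$$
\|T\|=O_P(1),\qquad FT=\Delta+O_P(N^{-1/2})=\Delta\{I+o_P(1)\}.
$$
The last equality holds because $\sqrt N\varepsilon^D\ge\sqrt N\varepsilon^L=(\theta/\theta_L)^L\to\infty$.

Fix a pair with $\rho=\rho_S(\mathcal A,\mathcal B)\ge1$. The matrix $T^\top S_{\mathcal{AB}}T$ factors through the compression of $S_{\mathcal{AB}}$. So the $\rho$th singular value of that compression is at least
$$
\{1-o_P(1)\}\,\|T\|^{-2}\,\sigma_\rho(\Delta S_{\mathcal{AB}}\Delta). \tag{7}
$$

**Step 3: the smallest singular value.** Taking pseudoinverses in (2) gives
$$
\sigma_\rho(\Delta S_{\mathcal{AB}}\Delta)^{-1}
=\max\big\{c'^\top\Sigma^{-1}c:\ \|\Delta\widetilde Uc\|\le1,\ \|\Delta\widetilde Vc'\|\le1\big\}.
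$$
Feasible vectors have norm $O(\varepsilon^{-D})$. Since $\lambda^{-1}=O(\varepsilon/\theta)$,
$$
c'^\top\Sigma^{-1}c=\theta^{-1}\big\{c'^\top Jc+O(\varepsilon^{1-2D})\big\}.
$$
If $L=2D+1$, this is $O(\theta^{-1}\varepsilon^{1-L})$.

If $L=2D$, write $c=c_1+c_2$, where $c_1$ is the orthogonal projection of $c$ onto the fixed subspace $\{x:\widetilde Ux\perp\mathcal K_{D-1}\}$. The projection of $\widetilde Uc$ onto $\mathcal K_{D-1}$ has norm at most $\varepsilon^{1-D}$, so $\|c_2\|=O(\varepsilon^{1-D})$. Decompose $c'$ in the same way. Since (3) fails, $c_1'^\top Jc_1=0$. Thus $c'^\top Jc=O(\varepsilon^{1-2D})$, and we again obtain $O(\theta^{-1}\varepsilon^{1-L})$.

In both cases $\sigma_\rho(\Delta S_{\mathcal{AB}}\Delta)$ is at least a constant times $\theta\varepsilon^{L-1}=(\theta/\theta_L)^L$. Hence (7) diverges in probability for each of the finitely many pairs. The criterion in Section A.2 completes the proof. $\diamond$

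### A.4 Proof of Propositions 3.2 and 3.3

In each case we construct $S'=\lambda A+\theta W'$ with $\rho_{S'}<\rho_S$ at some pair. For an $\eta$-conservative estimator, the event $\{\widehat\rho=\rho_S\}$ then has probability at most $\eta$ under every rotation of $S'$.

*Case $L=2D$.* Let $W'$ be the compression of $W$ to $\mathcal K_{D-1}$. Some group $a$ has $\dim P_a\mathcal K_{D-1}<\dim P_a\mathcal S$. Consider the submatrix formed by $a$ and all groups on the other side. Its rank is $\dim P_a\mathcal S$ under $S$, and at most $\dim P_a\mathcal K_{D-1}$ under $S'$. The difference $W-W'$ involves only the layer pairs $(D-1,D)$, $(D,D-1)$ and $(D,D)$.

*Case $L=2D+1$.* Take $c,c'$ as in (3), and use Wedderburn's rank reduction:
$$
W'=W-\frac{\widetilde Uc\,c'^\top\widetilde V^\top}{\theta\,c'^\top\Sigma^{-1}c}.
$$
The denominator tends to $c'^\top Jc\ne0$, so $W'$ converges. The middle factor in (2) becomes $\Sigma-cc'^\top/(c'^\top\Sigma^{-1}c)$, which annihilates $\Sigma^{-1}c$. The rank at $(\mathcal A,\mathcal B)$ therefore drops. Here $W-W'$ involves only the layer pair $(D,D)$.

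The operator $W$ is symmetric and maps $\mathcal K_t$ into $\mathcal K_{t+1}$, so it is block tridiagonal in the layers. In both cases Lemma 2 shows that the anchored moments of $W$ and $W'$ agree below order $L$. Rotations in $\mathcal O_0$ fix $A$, so $\lambda A$ can be subtracted from the data. Proposition 4 now bounds the probability of $\{\widehat\rho=\rho_S\}$ averaged over $\mathcal O_0$, and hence its infimum over $\mathcal O$.

*Case $D=\infty$.* The space $\mathcal K_\infty=\bigcup_t\mathcal K_t$ is graded, invariant under $W$, and strictly smaller than $\mathcal S$. Let $W'$ be the compression of $W$ to $\mathcal K_\infty$. A rank drops as in the first case, and $W-W'$ acts inside $\mathcal K_\infty^\perp$. Rotate this complement uniformly within groups. By Lemma 3, the resulting law is within $o(1)$ of the law of $S'+E$ in total variation. $\diamond$

### A.5 Proof of Proposition 4

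We construct a statistic of fixed dimension, approximate its law by a Gaussian shift, and show that it is asymptotically sufficient. Throughout, $B=\varepsilon M_N$ and $\sqrt N\varepsilon^L\to h^L$. In particular, $\varepsilon\to0$.

**Step 1: Lanczos reduction within groups.** Suppose mutually orthogonal graded frames $Q_0,\dots,Q_t$ have been constructed. Let $\Pi_t$ project onto their span, with $\Pi_{-1}=0$. Write $Q_t^{(a)}$ for the columns of $Q_t$ on the side opposite to group $a$. Define
$$
H_t=Q_t^\top YQ_t,\qquad X_{t,a}=P_a(I-\Pi_t)YQ_t^{(a)},
$$
$$
G_{t,a}=X_{t,a}^\top X_{t,a},\qquad Q_{t+1,a}=X_{t,a}G_{t,a}^{-1/2},
$$
and let $Q_{t+1}$ collect the frames $Q_{t+1,a}$. For large $N$ the inverses exist almost surely.

The columns of $Q_t$ are indexed by paths $\pi=(x;a_1,\dots,a_t)$, where $x$ is a column of $Q_0$ and the sides alternate. Their number does not depend on $N$. Our statistic is
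$$
\mathcal T=(H_t,G_{t,a})_{0\le t<L,\ a}.
$$
It is invariant under $\mathcal O_0$, so we compute its law with $Y=\theta M_N+E$.

Let $\mathcal F_t$ be generated by $YQ_0,\dots,YQ_{t-1}$. It determines $Q_0,\dots,Q_t$. Given $\mathcal F_t$, the compression of $E$ to the range of $I-\Pi_{t-1}$ is standard Gaussian. This follows by induction: the noise in $H_t$, the noises in the $X_{t,a}$, and the next compression are disjoint blocks of that matrix in an $\mathcal F_t$-measurable graded basis. These blocks are therefore also conditionally independent.

**Step 2: deterministic approximation of the overlaps.** Put $O_0=Q_0$ and $\nu_{a,N}=N_a/N$. With the same column conventions, define
$$
\begin{aligned}
C_{t,a}&=P_a\Big(I-\sum_{k\le t}O_kO_k^\top\Big)BO_t^{(a)},&
\Lambda_{t,a}&=O_t^{(a)\top}BC_{t,a},\\
O_{t+1,a}&=C_{t,a}(\nu_{a,N}I+\Lambda_{t,a})^{-1/2},&
\Xi_t&=O_t^\top BO_t.
\end{aligned} \tag{8}
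$$
By induction, $\|O_t\|=O(\varepsilon^t)$ and $\Lambda_{t,a}$ is symmetric with norm $O(\varepsilon^2)$.

Let $F_*$ project onto a fixed set of leading coordinates that supports $M_N$, $M_N'$ and $Q_0$. We claim that
$$
F_*Q_t=O_t+O_P(N^{-1/2}),\qquad t\le L. \tag{9}
$$
This is immediate for $t=0$. Assume it holds through $t$. The conditional mean of $X_{t,a}$ is $\bar X=\sqrt N P_a(I-\Pi_t)BQ_t^{(a)}$. Since $B=F_*BF_*$,
$$
\bar X^\top\bar X=N\Lambda_{t,a}+O_P(\varepsilon^2\sqrt N). \tag{10}
$$
Adding the conditional Gaussian noise gives
$$
N^{-1/2}F_*X_{t,a}=C_{t,a}+O_P(N^{-1/2}),\qquad
N^{-1}G_{t,a}=\nu_{a,N}I+\Lambda_{t,a}+O_P(N^{-1/2}).
$$
These two relations prove (9) at $t+1$.

**Step 3: Gaussian approximation of $\mathcal T$.** By (9), the conditional mean of $H_t$ is $\sqrt N\,\Xi_t+O_P(\varepsilon)$. Its row–column block has standard Gaussian noise and determines the rest of $H_t$.

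Suppose $X_{t,a}$ has $k$ columns. Given $\mathcal F_t$, choose a basis of the range of $P_a(I-\Pi_t)$ in which $\bar X$ occupies the first $k$ rows. Separating those rows gives
$$
G_{t,a}=\bar X^\top\bar X+O_P(1+\theta)+\mathcal W.
$$
Here $\mathcal W$ is a $k\times k$ central Wishart matrix with $N_a-O(1)$ degrees of freedom, independent of the other terms.

For fixed $k$, the matrix $(\mathcal W-N_aI)/\sqrt{N_a}$ converges in total variation to a GOE matrix (Bubeck et al., 2016). This is the centered symmetric Gaussian matrix with independent upper-triangular entries, of variance $2$ on the diagonal and $1$ off it. An independent $o_P(1)$ shift changes the GOE law by $o(1)$ in total variation. We may therefore apply (10) and $\theta=o(\sqrt N)$.

The conditional total variation errors at each step tend to zero in probability, and hence in mean. Summing them over $t<L$ shows that $\mathcal T$ is within $o(1)$ in total variation of a collection of independent matrices with
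$$
H_t=\sqrt N\,\Xi_t+\text{standard noise},\qquad
\frac{G_{t,a}-N_aI}{\sqrt{N_a}}=\frac{\sqrt N\,\Lambda_{t,a}}{\sqrt{\nu_{a,N}}}+\mathrm{GOE}. \tag{11}
$$
The same holds for $M_N'$, whose quantities we mark with primes. The squared Mahalanobis distance between the two Gaussian laws is
$$
\frac N2\sum_{t<L}\Big(\|\Xi_t-\Xi_t'\|_F^2+\sum_a\nu_{a,N}^{-1}\|\Lambda_{t,a}-\Lambda_{t,a}'\|_F^2\Big). \tag{12}
$$

**Step 4: the distance in terms of moments.** Let $\mu$ list the anchored moments of $B$ of orders $1,\dots,2L$. Call $P_{a_k}B\cdots P_{a_1}Bx$ a *path vector* of length $k$, where $x$ is a column of $Q_0$. If $y,y'$ are path vectors of length less than $L$, then $y^\top By'$ and $y^\top BP_aBy'$ are entries of $\mu$.

We claim that each column of $O_t$ is a linear combination of path vectors of length at most $t$. The coefficients are analytic functions of $(\mu,(\nu_{a,N}))$ near $(0,(\nu_a))$, and they do not otherwise depend on $B$. When the coefficients are evaluated at $\mu=0$, the column indexed by $\pi=(x;a_1,\dots,a_t)$ becomes
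$$
\psi_\pi=(\nu_{a_1,N}\cdots\nu_{a_t,N})^{-1/2}P_{a_t}B\cdots P_{a_1}Bx.
$$
Indeed, suppose the claim holds through $t<L$. Then $O_k^\top BO_t^{(a)}$ for $k\le t$, and also $\Lambda_{t,a}$, are analytic functions that vanish at $\mu=0$. The recursion (8) then gives the claim at $t+1$.

Substituting into (8), we obtain
$$
\Xi_t[\pi,\pi']=\psi_\pi^\top B\psi_{\pi'}+\mathrm{rem},\qquad
\Lambda_{t,a}[\pi,\pi']=\psi_\pi^\top BP_aB\psi_{\pi'}+\mathrm{rem}. \tag{13}
$$
Each remainder is an analytic function with no constant or linear term in $\mu$, and it is the same function under both hypotheses.

We have $\|\mu\|+\|\mu'\|=O(\varepsilon)$, and moment matching gives $\|\mu-\mu'\|=O(\varepsilon^L)$. So the remainders differ by $O(\varepsilon^{L+1})=o(N^{-1/2})$.

The leading terms in (13) are rescaled moments of orders $2t+1$ and $2t+2$. Orders below $L$ cancel, and orders above $L$ contribute $o(N^{-1/2})$. Every alternating sequence of order $L$ splits uniquely at its middle into two paths, with one middle group if $L$ is even. Nonalternating sequences have zero moments. Hence (12) converges to $\kappa^2h^{2L}$, with $\kappa$ as in (4).

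**Step 5: the remaining data are uninformative.** Fix mutually orthogonal graded reference frames $Q_0^\circ=Q_0,Q_1^\circ,\dots,Q_L^\circ$ with the dimensions of Step 1. Choose an $\mathcal F_L$-measurable $R_1\in\mathcal O_0$ that sends each $Q_t$ to $Q_t^\circ$. Let $R_2$ be independent and uniform among the elements of $\mathcal O$ that fix all the reference frames. Put
$$
Y^\circ=R_2R_1YR_1^\top R_2^\top.
$$
By invariance of Haar measure, an independent uniform $\mathcal O_0$-rotation of $Y^\circ$ has law $\mathbb P_{M_N}$.

The vectors $YQ_t$ lie in the span of $Q_{t-1},Q_t,Q_{t+1}$, with coefficients given by $G_{t-1,a}^{1/2}$, $H_t$ and $G_{t,a}^{1/2}$. So $Y^\circ Q_t^\circ$ is a fixed function of $\mathcal T$ for every $t<L$.

The rest of $Y^\circ$ is its compression to the complement of $Q_0^\circ,\dots,Q_{L-1}^\circ$. Given $\mathcal F_L$, this compression consists of independent standard noise and the rotation by $R_2R_1$ of
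$$
\theta(I-\Pi_{L-1})M_N(I-\Pi_{L-1}).
$$
Replace $\Pi_{L-1}$ by $\Pi_L$ in this mean. By (9), the change has Frobenius norm
$$
O(\theta\|F_*Q_L\|)=O_P(\theta\varepsilon^L+\theta N^{-1/2})=O_P(\varepsilon),
$$
so it costs $o(1)$ in total variation.

The new mean has bounded rank and norm $o(\sqrt N)$. It is rotated uniformly within groups in the complement of all the reference frames. By Lemma 3, removing it costs a further $o(1)$.

Thus $\mathbb P_{M_N}$ can be generated from $\mathcal T$ up to total variation $o(1)$. The same randomization generates $\mathbb P_{M_N'}$ from its version of $\mathcal T$. Conversely, $\mathcal T$ is a function of the data. The testing problem is therefore asymptotically equivalent to (11), a Gaussian shift whose size tends to $\kappa h^L$. The Neyman–Pearson lemma gives both conclusions. $\diamond$

### A.6 Proof of Proposition 5

*Part 1.* Proposition 1.1 gives $\theta_L\le\theta_{4r}$. Now apply Propositions 2 and 3.1.

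*Part 2.* The space $\mathcal K_0$ is spanned by $u_0$ and by $e_0$ in column groups 1 and 2. Layer $2k-1$ is spanned by $u_k$. Layer $2k$ is spanned by $e_k$ in column groups 1 and 2, together with $e_0$ in column group 3 when $k=r$ under $H_1$. Both configurations therefore have depth $2r$.

The two weak parts differ only between layers $2r-1$ and $2r$. By Lemma 2, their anchored moments agree below order $4r$.

At order $4r$, a walk that contributes to the difference must ascend directly to column group 3 and then descend directly. Each half chooses column group 1 or 2 at layers $0,2,\dots,2r-2$, and every step has coefficient $\pm1$. Distinct choices give distinct moment entries. So exactly $4^r$ entries differ, each by $\pm1$, and (4) gives $\kappa^2=4^r/2$. Averaging over $\mathcal O_0$ and applying Proposition 4 proves the bound.

*Part 3.* We construct an equivariant test, so we may take $R=I$. The first row group has mean $\lambda u_0v_0^\top$ and is independent of the second. Let $\widehat v_1,\widehat v_2$ be the normalized restrictions of its top right singular vector to column groups 1 and 2.

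Since $\lambda/\sqrt N\to\infty$, both vectors tend to $e_0$ in probability, up to a common sign. This sign is immaterial, because negating all weak loadings and scores leaves $W$ unchanged. By rotation invariance of the noise, the components of $\widehat v_j$ along $e_1,\dots,e_r$ are $O_P(N^{-1/2})$.

Replace the first row group by fresh noise. Compute $\mathcal T$ starting from $\widehat v_1$, $\widehat v_2$ and any unit vector in that row group.

Condition on the original first row group. In suitable bases whose first vectors are $\widehat v_1$ and $\widehat v_2$, the weak part is within $O_P(N^{-1/2})$ of a modified design. In this design, $e_0$ in column group $j\in\{1,2\}$ is replaced by
$$
e_0\cos\phi_j+e_{r+1}\sin\phi_j,\qquad \phi_j=o_P(1).
$$
After multiplication by $\theta$, the approximation error changes the law by $o(1)$ in total variation.

Along every deterministic sequence $\phi_j\to0$, the modified weak parts converge to the original ones. Their moments still agree below order $4r$, by Lemma 2 with $e_{r+1}$ placed in layer 2. So Section A.5 applies with the same limiting mean difference.

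That difference lies entirely in $G_{2r-1,a}$, where $a$ is column group 3. Under $H_0$ we have $\Lambda_{2r-1,a}=0$ for every $\phi_1,\phi_2$, because the signal vanishes in that group. The optimal test in the limit therefore thresholds a fixed linear function of $(G_{2r-1,a}-NI)/\sqrt N$, and it does not require knowledge of the $\phi_j$. Its total error tends to the stated value along every sequence $\phi_j\to0$, and hence also when $\phi_j=o_P(1)$. $\diamond$

### A.7 Supporting lemmas

**Lemma 1.** *In the setting of Section A.3, with probability tending to one there is a linear map $\Gamma:\operatorname{range}(\Pi_A)\to\widehat{\mathcal K}_0$, determined by $Y^{(0)}$ and $A$, such that*
$$
\Pi_A\Gamma=I,\qquad \|\Gamma\|=O(1),\qquad \|(F-\Pi_A)\Gamma\|=O_P(N^{-1/2}).
$$

*Proof.* Write $Y^{(0)}=S+Z$ and $\widehat\sigma_l=\sigma_l(Y^{(0)})$. We use the following Gaussian case of the results of Benaych-Georges and Nadakuditi (2012). Suppose $m/n$ converges in $(0,\infty)$, and a fixed-rank matrix has nonzero singular values $x_l$ with $x_l/(mn)^{1/4}$ converging in $(1,\infty)$. After standard Gaussian noise is added, its $l$th singular value is
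$$
\{1+o_P(1)\}\big(m+n+x_l^2+mn/x_l^2\big)^{1/2}.
$$
This exceeds $\sqrt m+\sqrt n$ by a constant multiple of $\sqrt N$.

Apply this result to $\lambda A/s_0$ when $\lambda/\sqrt N$ has a finite limit, and use Weyl's inequality when the limit is infinite. The term $\theta W$ moves singular values by $o(\sqrt N)$. So for some $c>0$, with probability tending to one,
$$
\widehat\sigma_{r_0}-\|Z\|\ge c\lambda,\qquad \|Z\|/\widehat\sigma_{r_0}\le1-c. \tag{14}
$$

Let $\widehat U,\widehat V$ contain the top $r_0$ singular vectors. For every unit $y\in\mathbb R^{r_0}$, (14) gives
$$
y^\top\widehat U^\top A\widehat Vy\ge c-\theta\|W\|/\lambda\ge c/2.
$$
Hence $\Pi_A$ maps $\operatorname{col}(\widehat U)\oplus\operatorname{col}(\widehat V)$ bijectively onto $\operatorname{range}(\Pi_A)$, with bounded inverse. Let $\Gamma$ be this inverse.

Put $F_1=F-\Pi_A$. It remains to show that $F_1x=O_P(N^{-1/2})$ for each $x=(\widehat u_l,\widehat v_l)/\sqrt2$ with $l\le r_0$. This suffices because $F_1$ preserves the two sides. Since $W=WF_1$, the eigenvalue equation gives
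$$
F_1x=F_1(\widehat\sigma_l-Z)^{-1}(\lambda Ax+\theta WF_1x).
$$
By (14), the second term has norm $o(1)\|F_1x\|$. By a Neumann expansion, the first has norm at most a constant times
$$
\sum_{k\ge0}(1-c)^k\,\frac{\|F_1Z^k\Pi_A\|}{\|Z\|^k}. \tag{15}
$$

Let $f\perp g$ be fixed unit vectors, each lying on one side. The law of $Z$ is invariant under rotations of the side of $f$ that fix $g$. Averaging over an orthonormal basis of the vectors on that side orthogonal to $g$ gives
$$
\mathbb E\,\frac{(f^\top Z^kg)^2}{\|Z\|^{2k}}\le\frac1{\min(m,n)-1}.
$$
The projections $F_1$ and $\Pi_A$ have bounded ranks and orthogonal ranges. So (15) has expectation $O(N^{-1/2})$. $\diamond$

**Lemma 2.** *Let $\mathcal L_0=\mathcal K_0,\mathcal L_1,\dots$ be mutually orthogonal graded subspaces. Suppose $M$ and $M'$ act inside their sum and are block tridiagonal with respect to them. If their $(k,t)$ blocks agree whenever $k+t+1<L$, then their anchored moments agree below order $L$.*

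*Proof.* Each $P_a$ preserves these subspaces. A moment of order $\ell$ therefore expands as a sum over $\ell$-step walks from $0$ to $0$ whose steps have size at most one. A walk that uses the block $(k,t)$ has at least $k+t+1$ steps. $\diamond$

**Lemma 3.** *Suppose Assumption 1.1 holds. Let $\mathcal V$ be a graded subspace of bounded codimension, and let $B$ be an $m\times n$ matrix of bounded rank that acts inside $\mathcal V$, with $\|B\|=o(\sqrt N)$. If $R$ is a uniform within-group rotation of $\mathcal V$, then the total variation distance between the laws of $RBR^\top+E$ and $E$ tends to zero. The same holds after compression to a graded subspace containing $\mathcal V$.*

*Proof.* The Gaussian likelihood ratio gives
$$
1+\chi^2=\mathbb E\exp\langle B,RBR^\top\rangle,
$$
with the Frobenius inner product of $m\times n$ matrices. Expand each block of $B$ in its singular vectors. The exponent becomes a sum of boundedly many terms, each at most $\|B\|^2|\xi\xi'|\le\|B\|^2(\xi^2+\xi'^2)/2$. Here each of $\xi,\xi'$ is distributed as one coordinate of a uniform unit vector in some dimension $k\asymp N$.

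The even moments of $\xi$ are at most those of $\mathcal N(0,1/k)$. Thus $\mathbb Ee^{x\xi^2}\le(1-2x/k)^{-1/2}$ for $0\le x<k/2$. Hölder's inequality now gives $\chi^2=O(\|B\|^2/N)\to0$. Compression cannot increase total variation. $\diamond$
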